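# Two Dimensions Suffice: Reverse Data Processing for Smoothed-Sliced $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed-sliced $f$-divergence compares distributions on $\mathbb R^d$ through noisy $k$-dimensional projections. We study how much of the smoothed $f$-divergence this slicing can hide, and find a transition between $k=1$ and $k=2$. For distributions on the unit ball with smoothed divergence at least $\eta$, let $T=\log(1/\eta)/\log\log(1/\eta)$. The worst-case loss is a factor $\Theta(T^{d-k})$ for every $k\ge2$, but $2^{(1+o(1))T}$ for $k=1$. For distributions with density comparable to a Gaussian, planes lose only a polylogarithmic factor, while lines lose a power of $\eta$. The reason is that every complex vector lies in the complexification of a real plane. For $k\ge2$, we also determine the number of slices needed, up to a factor $\log T$, and the minimax rate for learning from one noisy slice per record.

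## 1 Introduction

A generative model trained on private data is guided only by the discrepancies that its loss can detect. Greenewald, Yu, Wang and Xu [1] train such models on noisy random projections of the data. Their loss, the *smoothed-sliced $f$-divergence*, averages an $f$-divergence over $k$-dimensional slices.

They prove that this divergence identifies distributions for every $k\ge1$. Yet they report much better synthetic data with $k=2$ or $3$ than with $k=1$, the choice made in earlier work [2]. Their privacy bound for $m$ slices depends on $m$ and $k$ only through $mk$, so grouping the released projections into pairs costs no privacy. This raises a question:

> *How much divergence can a small sliced loss conceal, and are planes fundamentally better than lines?*

In this paper, we answer this question in fixed dimension and at a fixed noise level. We express the divergence on a slice $L$ as an integral of a Laplace transform over the complex subspace $L+iL$. These subspaces fill $\mathbb C^d$ when $k\ge2$. When $k=1$, their union is a null set, and the integrand can concentrate far from it.

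Our main contributions are:

- We prove a reverse data-processing inequality for all $k\ge2$, sharp up to constants. It covers the KL, squared Hellinger, $\chi^2$ and Jensen–Shannon divergences.
- We show that no polylogarithmic bound holds for $k=1$, and we find the exact leading exponent of the loss for bounded data.
- We show that polylogarithmically many slices work for all pairs of distributions simultaneously, with a nearly matching lower bound.
- We determine the minimax risk of learning from one noisy slice per record. On a class of Gaussian-like distributions, it is $\mathrm{polylog}(n)/n$ for planes and polynomially larger for lines, even adaptively chosen ones.

### Additional Related Work

Alaya et al. [3] study the topology and sample complexity of smoothed-sliced divergences. For Wasserstein distances, sharp Hölder comparisons with sliced variants are now known [4, 5, 6]; see [7] for related stability estimates for the $k$-plane transform. An $f$-divergence poses a different problem because it weights errors by the reciprocal of a density.

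For Gaussian mixtures with bounded means, the KL, $\chi^2$ and squared Hellinger divergences are equivalent [8, 9]. Our Lemma 1 is a variant of this fact. Jung and Gao [10] compare the Hellinger distance with total variation by truncating Hermite expansions, a device we also use. Their comparison necessarily loses a factor $e^{\Theta(T)}$, so arguments passing through it cannot give Theorem 1. Chen and Wu [11] obtain the optimal Hellinger rate for unsliced univariate mixtures through local entropy, and our statistical upper bound takes the same route. Estimation from noiseless projections in restricted directions is studied in [12].

Several of our tools are classical. The factor $2^{-j}$ in (6) is implicit in the singular value decomposition of the Gaussian-weighted Radon transform [13]. Perturbations invisible to finitely many projections are well known in tomography [14]. We also use a weighted Bargmann transform [15], a Gaussian form of the Blaschke–Petkantschin formula, and the oscillation method of sampling theory [16]. To our knowledge, the transition at $k=2$ and the sharp rates for $k<d$ are new.

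All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Smoothed and Sliced Divergences

Fix $d\ge2$ and $\sigma>0$. Let $\pi_L$ be the orthogonal projection onto a subspace $L\subseteq\mathbb R^d$. For a finite signed measure $\mu$, let $\mu^L$ be the density on $L$ of $(\pi_L)_\#\mu*\mathcal N(0,\sigma^2I_L)$.

**Definition 1.** With $L$ uniform among $k$-dimensional subspaces, set
$$D_L(P\|Q)=D_f(P^L\|Q^L),\qquad \mathrm{SD}_k=\mathbb E_L D_L,\qquad D=D_{\mathbb R^d}.$$

Here $\mathrm{SD}_k$ is the divergence of [1] and $D$ is the smoothed divergence without slicing. Data processing gives $\mathrm{SD}_1\le\dots\le\mathrm{SD}_d=D$.

We assume that $f$ is convex and $C^2$ near $1$, with $f(1)=0$, $f''(1)>0$, and $|f(t)|\le C(t^\alpha+t^{-\alpha})$ for some $\alpha\ge1$.

### 2.2 Distribution Classes

We consider two classes:

- $\mathcal B$ consists of all distributions on the unit ball, which is the data assumption of [1].
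- $\mathcal G$ consists of all distributions with $\frac12\le dP/d\gamma\le\frac32$, where $\gamma=\mathcal N(0,\tau^2I_d)$ and $\tau>0$ is fixed.

For small $\eta>0$, define
$$T_\eta=\frac{\log(1/\eta)}{\log\log(1/\eta)}\ \text{ on }\mathcal B,\qquad T_\eta=\log(1/\eta)\ \text{ on }\mathcal G.$$

**Definition 2 (Slicing modulus).** For either class, let
$$\omega_k(\eta)=\inf\{\mathrm{SD}_k(P\|Q):\ P,Q\text{ in the class},\ D(P\|Q)\ge\eta\}.$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,\sigma,\tau,f$. Throughout, $\eta$ and $1/n$ are sufficiently small in terms of these parameters.

## 3 Main Results

### 3.1 Slices of Dimension at Least Two

We begin with the representation behind our results. Rescale so that $\sigma=1$. Take the *reference measure* $\nu=Q$ on $\mathcal B$ and $\nu=\gamma$ on $\mathcal G$. For $z=a+ib\in\mathbb C^d$, with the dot product extended bilinearly, put
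$$F(z)=\int e^{z\cdot x}\,d(P-Q)(x),\qquad M(a)=\int e^{a\cdot x}\,d\nu(x),\qquad \Psi(z)=\frac{|F(z)|^2}{M(2a)}.$$
Let $Z_L$ have density $\pi^{-\dim L}e^{-|z|^2}$ on $L+iL$, and write $Z=Z_{\mathbb R^d}$. Let $\operatorname{area}(z)$ be the area of the parallelogram spanned by $a$ and $b$.

**Proposition 1.** *On either class, $D_L(P\|Q)\asymp\mathbb E\Psi(Z_L)$ for every nonzero subspace $L$. If $k\ge2$, then*
$$\mathrm{SD}_k(P\|Q)\asymp\mathbb E\big[\Psi(Z)\operatorname{area}(Z)^{k-d}\big].$$

For $k\ge2$, slicing therefore amounts to an algebraic weight. Locating the mass of $\Psi(z)e^{-|z|^2}$ gives our first theorem.

**Theorem 1.** *Let $2\le k\le d$. On either class,*
$$D(P\|Q)\ge\eta\quad\Longrightarrow\quad D(P\|Q)\le C\,T_\eta^{\,d-k}\,\mathrm{SD}_k(P\|Q).$$
*This is sharp: $\omega_k(\eta)\asymp\eta\,T_\eta^{\,k-d}$.*

### 3.2 One-Dimensional Slices

Extrapolating Theorem 1 would suggest a loss of $T_\eta^{d-1}$ for lines. The true loss is much larger. Put $\rho=\tau^2/(\tau^2+\sigma^2)$ and
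$$A_u=\frac{u(\rho-u)}{\rho(1-u)},\qquad \beta_-=\sup_{0<u<\rho}\frac{\log A_u}{\log\frac{2A_u}{1+u}},\qquad \beta_+=\min\Big\{2,\ 1+\frac{\log2}{\log(1/\rho)}\Big\}.$$

**Theorem 2.** *As $\eta\to0$,*
$$\omega_1(\eta)=\eta\,2^{-(1+o(1))T_\eta}\ \text{ on }\mathcal B,\qquad \eta^{\beta_++o(1)}\le\omega_1(\eta)\le\eta^{\beta_--o(1)}\ \text{ on }\mathcal G.$$
*The same bounds hold if the average over lines is replaced by the supremum.*

**Remark 1.** Since $A_u<u<1$, we have $\beta_->1$ at every noise level. The two exponents agree at both extremes. Letting $\rho\to1$ and then $u\to1$ shows that $\beta_\pm\to2$. As $\rho\to0$, the choice $u=\rho/2$ shows that $\beta_\pm-1\sim\log2/\log(1/\rho)$. For $\tau=\sigma$, the choice $u=1/4$ gives $\beta_-\ge\log6/\log3.75>1.355$.

### 3.3 Training Generative Models

Training uses finitely many slices, and the generator is fitted after they are drawn. A guarantee must therefore hold for all distributions at once. Let $\widehat{\mathrm{SD}}=\frac1m\sum_{s=1}^mD_{L_s}$, where each $L_s$ has dimension $k$.

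**Theorem 3.** *Let $2\le k<d$, $\delta\in(0,1)$ and $T=T_\eta$. On either class:*

1. *Suppose the $L_s$ are independent and uniform, and $m\ge CT^{d-k}\log(T/\delta)$. With probability at least $1-\delta$, every pair with $D(P\|Q)\ge\eta$ satisfies $D(P\|Q)\le CT^{d-k}\,\widehat{\mathrm{SD}}(P\|Q)$.*
2. *If $m\le cT^{d-k}$, then for any choice of slices some pair has $D(P\|Q)\ge\eta$ and $\widehat{\mathrm{SD}}(P\|Q)=0$.*

*Both parts also hold for the slicing matrices of [1], whose entries are independent $\mathcal N(0,1/d)$.*

This is a quantitative form of the consistency result [1, Corollary 1].

Finally, suppose each record is released on its own slice. We observe $(L_i,\pi_{L_i}X_i+\xi_i)_{i\le n}$, where the $X_i\sim P$ and the uniform $k$-dimensional $L_i$ are independent, and $\xi_i\sim\mathcal N(0,\sigma^2I_{L_i})$ is fresh noise. Let
$$\mathcal R_k(n)=\inf_{\hat P}\sup_P\mathbb E\,D(P\|\hat P),$$
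where $P$ and $\hat P$ take values in the class.

**Theorem 4.** *Let $T=T_{1/n}$. On either class, $\mathcal R_k(n)\asymp T^{2d-k}/n$ for $2\le k\le d$. In contrast,*
$$\mathcal R_1(n)=\frac{2^{(1+o(1))T}}{n}\ \text{ on }\mathcal B,\qquad n^{-1/\beta_--o(1)}\le\mathcal R_1(n)\le n^{-1/\beta_++o(1)}\ \text{ on }\mathcal G.$$
*The lower bounds hold even if each $L_i$ is chosen using the earlier observations.*

For example, on $\mathcal G$ with $\tau=\sigma$, random planes achieve risk of order $(\log n)^{2d-2}/n$, while no choice of lines achieves $n^{-0.74}$.

## 4 Final Remarks and Limitations

All slice dimensions identify a distribution, but two is the smallest that preserves the smoothed divergence up to logarithmic factors. Two gaps remain: the exact exponent for lines on $\mathcal G$ at fixed $\rho$, and the factor $\log T$ in Theorem 3.

Our results are worst-case asymptotics. On $\mathcal B$, the factor $2^T$ overtakes $T^{d-2}$ only when $T$ is of order $d\log d$, so we do not claim to explain the size of the experimental gains in [1].

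We also hold $\sigma$ fixed, as does the consistency result of [1], whereas a fixed privacy budget makes it grow with $mk$. The separation concerns unit directions at equal noise levels. Halving the noise variance, or lengthening a direction by $\sqrt2$, multiplies the squared norm of the degree-$j$ part of $F$ by $2^j$. This offsets the exponential factor in (6).

## References

1. K. Greenewald, Y. Yu, H. Wang, K. Xu. Privacy without noisy gradients: slicing mechanism for generative model training. *NeurIPS*, 2024.
2. A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. *ICML*, 2021.
3. M. Z. Alaya, A. Rakotomamonjy, M. Bérar, G. Gasso. Gaussian-smoothed sliced probability divergences. arXiv:2404.03273.
4. G. Carlier, A. Figalli, Q. Mérigot, Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.
5. J. Niles-Weed, J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.
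6. A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888.
7. F. Terzioglu, R. Murray. Stability of the $k$-plane transform on measures and Hölder-type comparisons of Wasserstein metrics. arXiv:2605.00375.
8. Z. Jia, Y. Polyanskiy, Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*, 2023.
9. J. Lee, C. Ma. Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.
10. J. Jung, C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.
11. J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
12. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.
13. M. E. Davison. A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*, 1981.
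14. B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*, 1975.
15. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
16. H. G. Feichtinger, K. Gröchenig. Banach spaces related to integrable group representations and their atomic decompositions, I. *J. Funct. Anal.*, 1989.
17. Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
18. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendix A. Reverse Data-Processing Analysis

Unless stated otherwise, $\sigma=1$ after rescaling, and members of $\mathcal B$ live on a ball of fixed radius $R$. We write $\phi$ for the standard Gaussian density and $W,W'$ for independent standard real Gaussian vectors on the relevant subspace. Define
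$$\mathcal E_L(\mu)=\int_L\frac{(\mu^L)^2}{\nu^L},\qquad \mathcal E_k=\mathbb E_L\mathcal E_L,\qquad \mathcal E=\mathcal E_d.$$
Cauchy–Schwarz on the fibers of $\pi_L$ gives $\mathcal E_L\le\mathcal E$.

**Lemma 1.** *On either class, $D_L(P\|Q)\asymp\mathcal E_L(P-Q)$.*

*Proof.* Subtracting $f'(1)(t-1)$, we may assume $f'(1)=0$. Then $f(t)\asymp(t-1)^2$ on compact subsets of $(0,\infty)$. On $\mathcal G$, both $P^L/\gamma^L$ and $Q^L/\gamma^L$ lie in $[\frac12,\frac32]$, which proves the claim.

On $\mathcal B$, the formula
$$P^L(x)=\phi(x)\int e^{x\cdot y-|\pi_Ly|^2/2}\,dP(y)\tag{1}$$
shows that $\ell=\log(P^L/Q^L)$ is $2R$-Lipschitz, with $|\ell(0)|\le R^2/2$. Choose a constant $K\ge1$ such that $A=\{|\ell|>K\}$ has probability at most $\frac12$ under every $\gamma_y=\mathcal N(y,I_L)$ with $|y|\le R$.

Let $\bar\Phi$ be the standard normal tail. Gaussian isoperimetry and the bound $\bar\Phi(s+t)\le e^{-t^2/2}\bar\Phi(s)$ for $s,t\ge0$ give
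$$\gamma_y(|\ell|>K+2Rt)\le e^{-t^2/2}\gamma_y(A).$$
Mixing over $y$ and integrating the tail yields $\int_Ae^{\alpha|\ell|}Q^L\lesssim\int_AQ^L$. Off $A$ we have $f(e^\ell)\asymp\ell^2$, and on $A$ we have $1\lesssim f(e^\ell)\lesssim e^{\alpha|\ell|}$. Hence $D_L\asymp\int\min(\ell^2,1)\,Q^L$. The same estimate applies to $f(t)=(t-1)^2$, whose divergence is $\mathcal E_L(P-Q)$. ∎

*Proof of Proposition 1.* Let $g=(P-Q)^L$ and $k=\dim L$. The Laplace transform of $g$ on $L+iL$ is $F(z)e^{z\cdot z/2}$. For $a\in L$, Plancherel's theorem gives
$$\int_L|F(a+ib)|^2e^{|a|^2-|b|^2}\,db=(2\pi)^k\int_Lg(x)^2e^{2a\cdot x}\,dx.$$
Multiply by $\pi^{-k}e^{-2|a|^2}/M(2a)$ and integrate over $a\in L$:
$$\mathbb E\Psi(Z_L)=\int_L\frac{g(x)^2}{\phi(x)}\,\mathbb E\Big[\frac1{M(x+W)}\Big]dx.$$
On $\mathcal B$, (1) gives $\nu^L/\phi\asymp M$ on $L$. Since $\log M$ is $R$-Lipschitz, the inner expectation is $\asymp1/M(x)$. On $\mathcal G$, Gaussian integration shows that it equals $(1+\tau^2)^{-k}\phi(x)/\nu^L(x)$. In both cases,
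$$\mathbb E\Psi(Z_L)\asymp\mathcal E_L(P-Q).\tag{2}$$
On $\mathcal B$, this calculation is valid for any reference $\nu\in\mathcal B$. Lemma 1 now gives the first claim.

Let $L$ be uniform, with $k\ge2$. The Gram matrix $S$ of $(\Re Z_L,\Im Z_L)$ has the Wishart density proportional to $(\det S)^{(k-3)/2}e^{-\operatorname{tr}S}$. The same holds for $Z$, with $d$ in place of $k$. Both laws are $O(d)$-invariant, and $O(d)$ acts transitively on pairs with a given Gram matrix. Their conditional laws given $S$ therefore agree. Since $\det S=\operatorname{area}^2$,
$$\frac{d\,\mathrm{Law}(Z_L)}{d\,\mathrm{Law}(Z)}(z)=c_{d,k}\operatorname{area}(z)^{k-d}.\tag{3}$$
This proves the second claim. ∎

Next, we locate the mass of $\Psi$. Write
$$\|G\|_L^2=\mathbb E|G(Z_L)|^2,\qquad \|G\|_{L,\nu}^2=\mathbb E\frac{|G(Z_L)|^2}{M(2\Re Z_L)},$$
and omit $L$ when $L=\mathbb R^d$. Monomials are orthogonal, with $\|z^\kappa\|^2=\kappa!$ for a multi-index $\kappa$. If $G$ is entire with homogeneous parts $G_j$, phase invariance and scaling give
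$$\|G\|_L^2=\sum_j\|G_j\|_L^2,\qquad \mathbb E\big[|G(Z_L)|^2e^{|Z_L|^2/2}\big]=\sum_j2^{j+\dim L}\|G_j\|_L^2.\tag{4}$$

**Lemma 2.** *On $\mathcal B$, let $G=\sum_{j\le N}F_j$ and $\chi=\mathbf 1\{|z|^2\le8N\}$. For $N\ge C$ and every $L$:*

- *(a) $\|F-G\|_{L,\nu}^2\le C^N/N!$;*
- *(b) $\|G\|_{L,\nu}^2\le2\|\chi G\|_{L,\nu}^2$;*
- *(c) $e^{-C\sqrt N}\|G\|_L\le\|G\|_{L,\nu}\le e^{C\sqrt N}\|G\|_L$.*

*Proof.* The weight $1/M(2\Re z)$ lies between $e^{-2R|z|}$ and $e^{2R|z|}\le Ce^{|z|^2/2}$. Since $\|(x\cdot z)^j\|_L^2=j!\,|\pi_Lx|^{2j}$, Minkowski's inequality gives $\|F_j\|_L\le2R^j/\sqrt{j!}$. Thus (4) implies (a).

If $|z|^2>8N$, then $2R|z|\le4R^2-2N+|z|^2/2$. By (4), this region contributes at most $Ce^{-2N}2^N\|G\|_L^2\le Ce^{-N}\|G\|_L^2$ to either squared norm of $G$. On its complement, the weight lies between $e^{-C\sqrt N}$ and $e^{C\sqrt N}$. For large $N$, the complement therefore dominates both norms, which gives (b) and (c). ∎

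On $\mathcal B$, if $N\sim pT_\eta$ for a fixed $p>0$, then $C^N/N!=\eta^{p+o(1)}$. We deduce that on either class,
$$D(P\|Q)\ge\eta\quad\Longrightarrow\quad\mathbb E\big[\Psi(Z);\,|Z|^2\le17T_\eta\big]\ge\tfrac14\mathbb E\Psi(Z).\tag{5}$$
Indeed, $\mathbb E\Psi(Z)=\|F\|_\nu^2\gtrsim\eta$ by Proposition 1. On $\mathcal B$, take $N=\lceil2T_\eta\rceil$. Lemma 2(b) gives $\|F\|_\nu\le\sqrt2\|\chi F\|_\nu+3\|F-G\|_\nu$, and the last term is $o(\sqrt\eta)$ by (a). On $\mathcal G$, the inequality $|P-Q|\le\gamma$ gives $\Psi\le M(a)^2/M(2a)\le1$. The omitted region has probability at most $2^d\eta^8$.

The next lemma supplies the extremal perturbations. Let $\nu_0$ be uniform on the ball for $\mathcal B$, and let $\nu_0=\gamma$ for $\mathcal G$.

**Lemma 3.** *Take $\nu=\nu_0$. There are $N\asymp T_\eta$ and a linear space $V$ of signed measures of total mass zero, with $\dim V=\binom{N+d}d-1$, such that:*

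- *(a) if $\mu\in V$ and $\mathcal E(\mu)\le\sqrt\eta$, then $|\mu|\le\nu_0/2$;*
- *(b) for every $k$-dimensional $L$, the map $\mu\mapsto\mu^L$ on $V$ has rank at most $\binom{N+k}k$. The trace of $\mathcal E_L$ relative to $\mathcal E$ obeys the same bound.*

*Proof.* Let $\lambda=\nu_0$ on $\mathcal B$ and $\lambda=\mathcal N(0,\tau^2I/2)$ on $\mathcal G$. Let $V$ consist of the measures $h\lambda$, where $h$ is a real polynomial of degree at most $N$ with $\int h\,d\lambda=0$.

For (a), first normalize $\int h^2d\lambda=1$. For $z\in\mathbb C^d$,
$$|h(z)|\le C^N(1+|z|)^N\ \text{ on }\mathcal B,\qquad |h(z)|\le C^Ne^{C\sqrt N|z|}\ \text{ on }\mathcal G.$$
The first bound follows by expanding in Legendre polynomials on an inscribed cube. The second follows by expanding in Hermite polynomials. Here Cauchy's estimate for their generating function, at radius $\sqrt j$, gives $|\mathrm{He}_j(\zeta)|/\sqrt{j!}\le e^{\sqrt j|\zeta|+j/2}$. In both cases, $\mu=h\lambda$ satisfies $|d\mu/d\nu_0|\le C^N$.

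Put $\tilde h(x)=\mathbb Eh(x+iW)$. Phase invariance of $W'+iW$ gives $\mathbb E\tilde h(x+W')=h(x)$. With $X\sim\nu_0$, Cauchy–Schwarz and Jensen's inequality yield
$$1=\Big(\int\tilde h\,\mu^{\mathbb R^d}\Big)^2\le\mathcal E(\mu)\,\mathbb E|h(X+W'+iW)|^2.$$
The expectation is at most $(CN)^N$ on $\mathcal B$ and $C^N$ on $\mathcal G$. By homogeneity, every $\mu\in V$ satisfies $|d\mu/d\nu_0|^2\le(CN)^N\mathcal E(\mu)$, respectively $C^N\mathcal E(\mu)$. Taking $N=\lfloor cT_\eta\rfloor$ makes the prefactor at most $\eta^{-1/3}$, proving (a).

For (b), let $X\sim\lambda$. Given $\pi_LX=x$, the orthogonal component is either an independent Gaussian or uniform on a centered ball of radius $\sqrt{R^2-|x|^2}$. Its odd moments vanish, and its moments of order $2i$ are polynomials in $x$ of degree at most $2i$. So $\mathbb E[h(X)\mid\pi_LX]$ is a polynomial of degree at most $N$ on $L$. This bounds the rank. The trace bound follows from $0\le\mathcal E_L\le\mathcal E$. ∎

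*Proof of Theorem 1.* The inequality follows from Proposition 1, (5) and $\operatorname{area}(z)\le|z|^2$.

For sharpness, average the trace bound of Lemma 3 over $L$ and divide by $\dim V$. Some nonzero $\mu\in V$ then has $\mathcal E_k(\mu)\lesssim N^{k-d}\mathcal E(\mu)$. Scale it so that $\mathcal E(\mu)=C\eta$, with $C$ large. By Lemma 3(a), $Q=\nu_0$ and $P=\nu_0+\mu$ belong to the class. Lemma 1 gives $D\ge\eta$ and $\mathrm{SD}_k\lesssim\eta T_\eta^{k-d}$. ∎

## Appendix B. Other Omitted Proofs

### B.1 Proof of Theorem 2

Let $G_j=\sum_{|\kappa|=j}c_\kappa z^\kappa$, and let $\theta$ be uniform on the unit sphere. The top Hermite component of $G_j(W)$ is $\sum c_\kappa\mathrm{He}_\kappa(W)$, so $\mathbb E|G_j(W)|^2\ge\|G_j\|^2$. In polar coordinates,
$$\mathbb E|G_j(W)|^2=2^j\prod_{i=0}^{j-1}\Big(\frac d2+i\Big)\,\mathbb E|G_j(\theta)|^2\le2^jj!\,(j+1)^d\,\mathbb E|G_j(\theta)|^2.$$
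Since $\|G_j\|_{\mathbb R\theta}^2=j!\,|G_j(\theta)|^2$, we obtain
$$\mathbb E_\theta\|G_j\|_{\mathbb R\theta}^2\ge2^{-j}(j+1)^{-d}\|G_j\|^2.\tag{6}$$

**Lower bound on $\mathcal B$.** Suppose $D\ge\eta$. Fix $p>1$ and take $N=\lceil pT_\eta\rceil$ in Lemma 2. Applying part (c) on each line and on $\mathbb R^d$, together with (4) and (6), gives
$$\mathbb E_\theta\|G\|_{\mathbb R\theta,\nu}^2\ge2^{-N}e^{-C\sqrt N}\|G\|_\nu^2.$$
The prefactor is $\eta^{o(1)}$, while the squared truncation errors are at most $\eta^{p+o(1)}$. We may therefore replace $G$ by $F$ at the cost of a constant. Letting $p\downarrow1$ proves
$$D\ge\eta\quad\Longrightarrow\quad D\le2^{(1+o(1))T_\eta}\,\mathrm{SD}_1.\tag{7}$$

**Upper bound on $\mathcal B$.** Let $Q$ be the law of $R(\cos\vartheta,\sin\vartheta,0,\dots,0)$ for uniform $\vartheta$. Let $dP=(1+t\cos j\vartheta)\,dQ$, with $0<t\le1$ and $j$ large. For a unit vector $\theta$, write $\theta\cdot x=r\cos(\vartheta-\vartheta_0)$, where $0\le r\le R$. Expanding the exponential gives
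$$F(\zeta\theta)=t\cos(j\vartheta_0)\sum_{i\ge0}\frac{(r\zeta/2)^{j+2i}}{i!\,(j+i)!},\qquad |F(\zeta\theta)|\le t\,\frac{|R\zeta/2|^j}{j!}\,e^{R^2|\zeta|^2/(4j)}.$$
Since $Q$ is centered, $M\ge1$. By Proposition 1, every line satisfies
$$D_{\mathbb R\theta}\lesssim\frac{t^2R^{2j}}{4^j(j!)^2}\int_0^\infty s^je^{-s(1-R^2/(2j))}\,ds\lesssim\frac{t^2R^{2j}}{4^jj!}.$$

The harmonic polynomial $h=\Re(x_1+ix_2)^j$ is unchanged by Gaussian smoothing, so $\int h\,(P-Q)^{\mathbb R^d}=tR^j/2$. Minkowski's inequality gives
$$\int h^2Q^{\mathbb R^d}\le\big(R+(2^jj!)^{1/(2j)}\big)^{2j}\le2^jj!\,e^{C\sqrt j}.$$
By Cauchy–Schwarz and Lemma 1,
$$D\ge e^{-C\sqrt j}\,\frac{t^2R^{2j}}{2^jj!}.$$
Take $j=\lfloor pT_\eta\rfloor$ with $p<1$. At $t=1$ the right side is $\eta^{p+o(1)}$, so some $t\le1$ makes it equal to $\eta$. Then $\sup_\theta D_{\mathbb R\theta}\le\eta\,2^{-j}e^{C\sqrt j}$. Now let $p\uparrow1$.

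**Lower bounds on $\mathcal G$.** For this class, rescale instead so that $\tau^2=\rho$ and $\sigma^2=1-\rho$. Then $\gamma^L=\phi$. Put $g=(P-Q)^{\mathbb R^d}$, so that $|g|\le\phi$, and define
$$H(z)=e^{-z\cdot z/2}\int e^{z\cdot x}g(x)\,dx.$$
If $g/\phi=\sum c_\kappa\mathrm{He}_\kappa$, then $H=\sum c_\kappa z^\kappa$. The restriction of $H$ to $L+iL$ is the same transform of the marginal of $g$ on $L$. Moreover, $g/\phi$ is the image of a function bounded by $1$ under the Ornstein–Uhlenbeck operator that multiplies degree $j$ by $\rho^{j/2}$. Hence
$$\mathcal E_L(P-Q)=\|H\|_L^2,\qquad \|H_j\|_L^2\le\|H_j\|^2\le\rho^j.\tag{8}$$

Suppose $D\ge\eta$, and write $T=\log(1/\eta)$. By (8), the degrees up to $N=T/\log(1/\rho)+C$ carry at least half of $\|H\|^2$. Thus (6) gives $\mathrm{SD}_1\gtrsim\eta\,2^{-N}N^{-d}$, which has exponent $1+\log2/\log(1/\rho)$.

For the exponent $2$, split at radius $C\sqrt T$ and use $|g|\le\phi$:
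$$\eta\lesssim\int\frac{g^2}\phi\le\int|g|\le CT^{d/4}\Big(\int g^2\Big)^{1/2}+\eta^2.$$
So $\int g^2\gtrsim\eta^2T^{-d/2}$. Since $|\hat g(\xi)|\le e^{-(1-\rho)|\xi|^2/2}$, at least half of $\int|\hat g|^2$ lies in $|\xi|\le C\sqrt T$. Plancherel's theorem on each line and polar coordinates give
$$\mathrm{SD}_1\gtrsim\mathbb E_\theta\int_{\mathbb R}|\hat g(s\theta)|^2ds\asymp\int|\hat g(\xi)|^2|\xi|^{1-d}d\xi\gtrsim\eta^2T^{-d}.$$

**Upper bound on $\mathcal G$.** Fix $u\in(0,\rho)$, and allow constants to depend on it. Put $s=\rho-u$ and $v=1-u$. With $\phi_s$ the density of $\mathcal N(0,sI)$, define for $j\ge1$
$$\mu=b\,\Re(\partial_1+i\partial_2)^j\phi_s=b(-s)^{-j}\,\Re(x_1+ix_2)^j\,\phi_s,\qquad b^2j!=c\,(su/\rho)^j.$$
Using $y^je^{-y}\le j!$, we find
$$|\mu/\phi_\rho|^2\lesssim b^2s^{-2j}\sup_{r\ge0}r^{2j}e^{-ur^2/(s\rho)}\le c.$$
For small $c$, both $Q=\gamma$ and $P=\gamma+\mu$ therefore lie in $\mathcal G$.

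Smoothing replaces $\phi_s$ by $\phi_v$ in the first expression for $\mu$. Projecting onto $\theta$ then gives $b\,\Re(\theta_1+i\theta_2)^j\phi_v^{(j)}$. Since $\phi_v\lesssim\phi$, every line satisfies
$$\mathcal E_{\mathbb R\theta}(\mu)\lesssim b^2\int\frac{(\phi_v^{(j)})^2}{\phi_v}=b^2j!\,v^{-j}=cA_u^j.$$
On the other hand, polar coordinates in $(x_1,x_2)$ give
$$\mathcal E(\mu)\asymp b^2v^{-2j}\int_0^\infty r^{2j+1}e^{-(1+u)r^2/(2v)}\,dr\asymp\Big(\frac{2A_u}{1+u}\Big)^j.$$
Apply Lemma 1, take the largest $j$ with $D\ge\eta$, and optimize over $u$. ∎

### B.2 Proof of Theorem 3

For part 1, put $\Phi(z)=\Psi(z)e^{-|z|^2}$. We first show that $\Phi$ can be sampled on a fixed grid.

The Hessian of $\Lambda=\log M$ is a covariance matrix, bounded by $R^2I$ or $\tau^2I$. For $z_0=a_0+ib_0$, consider the entire function
$$G(w)=F(z_0+w)\exp\Big(-\big(\bar z_0+\nabla\Lambda(2a_0)\big)\cdot w-\tfrac12|z_0|^2-\tfrac12\Lambda(2a_0)\Big).$$
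Taylor's theorem gives $\sqrt{\Phi(z_0+w)}=|G(w)|e^{-\psi(w)}$, with $0\le\psi(w)\le C|w|^2$. By Cauchy's estimates, for $|w|\le\frac12$,
$$\big|\sqrt{\Phi(z_0+w)}-\sqrt{\Phi(z_0)}\big|^2\le C|w|^2\int_{|z-z_0|\le1}\Phi.\tag{9}$$

Partition $\mathbb C^d$ into cubes of small side $r$, and keep the cubes $\Gamma$ that meet $\{|z|^2\le17T\}$. Apply (9) at their centers. Each point lies in $O(r^{-2d})$ of the unit balls around these centers. If $D\ge\eta$, then (5) gives
$$\tfrac14\int\Phi\le\sum_\Gamma\int_\Gamma\Phi\le2r^{2d}\sum_\Gamma\inf_\Gamma\Phi+Cr^2\int\Phi.$$
Fixing $r$ to be a small constant, we get $\sum_\Gamma\inf_\Gamma\Phi\gtrsim D$. There are $O(T^d)$ cubes, and they do not depend on $P$ or $Q$.

Let $\lambda_s$ be Lebesgue measure on $L_s+iL_s$. Then $\lambda_s(\Gamma)\le C$, and (3) gives $\mathbb E\lambda_s(\Gamma)\gtrsim T^{k-d}$. By the multiplicative Chernoff bound and a union bound,
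$$\frac1m\sum_s\lambda_s(\Gamma)\gtrsim T^{k-d}\quad\text{for all }\Gamma,$$
except with probability $CT^d\exp(-cmT^{k-d})\le\delta$. On this event, Proposition 1 gives, for all pairs with $D\ge\eta$,
$$\widehat{\mathrm{SD}}\gtrsim\frac1m\sum_s\int\Phi\,d\lambda_s\gtrsim T^{k-d}\sum_\Gamma\inf_\Gamma\Phi\gtrsim T^{k-d}D.$$

For part 2, the hypothesis implies $m\binom{N+k}k<\dim V$ in Lemma 3. Some nonzero $\mu\in V$ therefore has $\mu^{L_s}=0$ for all $s$. Scale it as in the proof of Theorem 1.

Finally, the column span $L$ of a Gaussian slicing matrix is uniform and independent of its singular values. With constant positive probability, all singular values are at least $1$. Its noisy output can then be post-processed into the orthonormal noisy projection, so its divergence is at least $D_L$. Part 1 follows after multiplying $\lambda_s$ by the indicator of this event. Part 2 depends only on the spans, because Gaussian convolution is injective. ∎

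### B.3 Proof of Theorem 4

**Upper bounds.** Let $\mathsf h(P,Q)$ be the Hellinger distance between the laws of one observation. By Lemma 1, $\mathsf h^2\asymp\mathrm{SD}_k$.

We use the Le Cam–Birgé theorem [17, Chapter 32]. Suppose $nr_n^2\ge1$ and, for all $r\ge r_n$, every Hellinger ball of radius $r$ in the model can be covered by $e^{nr_n^2}$ balls of radius $r/2$. Then some estimator in the model has $\sup_P\mathbb E\,\mathsf h^2(P,\hat P)\lesssim r_n^2$. We show that $e^{CT^d}$ balls suffice for every $r\ge n^{-1/2}$.

On $\mathcal B$, let $P,P'$ lie in the ball of radius $r$ around $Q$, and take $\nu=Q$. For $K\ge2$, the observation densities satisfy
$$(\sqrt p-\sqrt{p'})^2\le K\frac{(p-p')^2}q+\frac4K\,\frac{(p-q)^2}q.$$
The first term suffices when $\max(p,p')\ge q/K$, and the second suffices otherwise. Integrating and choosing a large constant $K$ gives
$$\mathsf h^2(P,P')\le K\mathcal E_k(P-P')+r^2/8.$$
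Let $G_P$ be the Laplace transform of $P-Q$, truncated at degree $\lceil2T\rceil$. By (2) and Lemma 2(a),
$$\mathcal E_k(P-P')\lesssim\mathbb E_L\|G_P-G_{P'}\|_{L,\nu}^2+n^{-3/2},\qquad \mathbb E_L\|G_P\|_{L,\nu}^2\lesssim r^2.$$
The $G_P$ thus lie in a ball of radius $Cr$ in a normed space of dimension $O(T^d)$. By comparing volumes, this ball splits into $e^{CT^d}$ sets of diameter $cr$. The corresponding sets of distributions have $\mathsf h$-diameter at most $r/2$. On $\mathcal G$, the same volume argument applies directly to (8), truncated at degree $CT$.

Some estimator therefore has $\mathbb E\,\mathrm{SD}_k(P\|\hat P)\lesssim T^d/n$. For $k\ge2$, Theorem 1 gives $D\le1/n+CT^{d-k}\mathrm{SD}_k$, which proves the upper bound. For lines on $\mathcal B$, use (7) instead. For lines on $\mathcal G$, Theorem 2 and boundedness of $D$ give $D\le C_\beta\mathrm{SD}_1^{1/\beta}$ for every $\beta>\beta_+$. Jensen's inequality then applies.

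**Lower bound for $k\ge2$.** Apply Lemma 3 with $\eta=1/n$. Let $\mu_1,\dots,\mu_J$ be an $\mathcal E$-orthonormal basis of $V$, so $J\asymp T^d$. Set
$$P_t=\nu_0+\sum_it_i\mu_i,\qquad t\in[-r,r]^J,\qquad r^2=T^{d-k}/n.$$
Since $Jr^2\le n^{-1/2}$, we have $\frac12\le dP_t/d\nu_0\le\frac32$. The Hellinger distance between the smoothed versions of $P_t$ and $P_{t'}$ is thus $\asymp|t-t'|$. Projecting any $\hat P$ onto this family in that distance gives an estimator $\hat t$ with $|\hat t-t|^2\lesssim D(P_t\|\hat P)$.

On any slice, the Fisher information of one observation has trace at most $2\sum_i\mathcal E_L(\mu_i)\lesssim T^k$. Conditional Fisher informations add, so the total trace is $O(nT^k)$, even for adaptive slices.

Give the coordinates of $t$ independent priors with density $r^{-1}\cos^2(\pi t_i/(2r))$. Each has Fisher information $\pi^2/r^2$. The van Trees inequality [18] bounds the Bayes risk below by $J^2$ divided by the sum of the traces of the expected and prior informations. Hence
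$$\mathbb E|\hat t-t|^2\ge\frac{J^2}{CnT^k+\pi^2J/r^2}\asymp\frac{T^{2d-k}}n.$$

**Lower bound for $k=1$.** Use the pairs constructed in Appendix B.1. On $\mathcal B$, take $\eta=2^{pT}/n$ with $0<p<1$. On $\mathcal G$, take $\eta=n^{-1/\beta}$ with $1<\beta<\beta_-$. For large $n$, these pairs have $D\ge\eta$, while their KL divergence on every line is at most $1/n$.

By the chain rule, the KL divergence between the full transcripts is at most $1$, however the lines are chosen. Since $D$ is comparable to a squared metric by Lemma 1, Le Cam's two-point method gives $\mathcal R_1(n)\gtrsim\eta$. Letting $p\uparrow1$ and $\beta\uparrow\beta_-$ completes the proof. ∎
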